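# Approximation cones for hierarchical bi-level problems with randomly mixed objectives: a sharp convex rate and a non-convex threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

In proton treatment planning, dose objectives take priority over objectives for linear energy transfer. Schubert and Teichert model this as a hierarchical bi-level problem with $L$ lower level objectives, and they approximate its domination cone by a polyhedral cone with a parameter $\epsilon$. Even for convex problems, the resulting Pareto fronts need not converge to the true front in the Hausdorff distance. We ask whether such failures disappear when small random multiples of all objectives are added to the lower level objectives.

We answer this for compact outcome sets, measuring the error against the true front of the perturbed problem. For convex problems and a fixed perturbation size, the error exceeds $\delta$ with probability $O(\epsilon/\delta^L)$, and linear problems attain this order. Without convexity, almost sure convergence holds for every compact outcome set if and only if $L\le2$. For $L=2$, no power rate holds uniformly over all problems. For $L\ge3$, we construct a problem on which every closed subcone of the domination cone fails under every sufficiently small perturbation. For semialgebraic outcome sets, almost sure convergence holds for all $L$.

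**Short running title—** Approximation cones under random mixing

**Keywords—** bi-level optimization, multi-criteria optimization, domination cone, Hausdorff convergence, shadow boundary

## 1 Introduction

A proton treatment plan is judged first by its physical dose and then by its linear energy transfer (LET). Both are measured in several structures, so each level of priority is a multi-criteria optimization (MCO) problem. Let $X$ be the set of feasible plans, $F:X\to\mathbb R^L$ the dose objectives and $\phi:X\to\mathbb R^U$ the LET objectives. In [Schubert and Teichert, 2023], planning is formulated as the hierarchical bi-level problem

$$\min_{x\in X}\ \phi(x)\quad\text{s.t.}\quad F(x)\le F(z^*),\quad z^*\text{ Pareto efficient for }F. \tag{1}$$

Its outcomes are the non-dominated points of $\mathcal Y=(\phi,F)(X)$ for a cone $C_0$ that is not closed. For computations, the authors replace $C_0$ by a polyhedral cone $C_\epsilon$. They give a convergence theorem for convex problems and leave open whether an approximation cone can be used without convexity.

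The fronts for $C_\epsilon$ shrink as $\epsilon\to0$. Yet even for a convex problem they can retain points far from the true front (Example 2.1). That example rests on an exact tie in the lower level, which suggests a question. Is failure of the approximation cone always an accident, so that it is removed by an arbitrarily small random mixing of the objectives? And if so, how small must $\epsilon$ be?

Convergence rates for convex MCO algorithms, such as those in [Lammel and Küfer, 2023] and [Ararat et al., 2023], concern a fixed cone. They do not cover the error made by exchanging the cone. For one objective per level, [Zhang et al., 2024] show that no fixed budget of zero-respecting first-order steps approximates the upper level optimal value on all convex problems. The guarantees for this value that they discuss assume an error bound. For the leximin order, [Abernethy et al., 2024] prove stability on polytopes and show that it can fail on compact convex sets.

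The closest work is geometric. By [Ewald et al., 1970] and [Zalgaller, 1972], under almost every projection of a convex body each boundary point of the image has a single preimage. See [Fu et al., 2017] for a refinement. For convex problems, almost sure convergence without a rate is essentially a consequence of these theorems. Our Lemma 2 uses the cap covering argument of Ewald, Larman and Rogers and tracks the length of the chords. We apply it to one column of coefficients at a time, in the manner of the isolation arguments of smoothed analysis [Beier and Vöcking, 2006].

Without convexity, preimages are no longer unique, because two branches of a front can cross in a stable way. Weakly efficient solutions are known to be stable for Baire-generic continuous objectives [Yu, 1992], and closed-valued semialgebraic maps are generically continuous [Daniilidis and Pang, 2011]. Neither result shows that, after a random linear mixing, weakly efficient points are limits of solutions of (1). This is the property we need.

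We obtain the following results for compact $\mathcal Y$ and any $U\ge1$. The error is always measured against the true front of the mixed problem.

- If the problem is convex, or if $L=1$, the error is of order at most $\epsilon^{1/L}$ in probability. The exponent is optimal in the worst case (Theorem 3.1).
- If $L=2$, the error tends to zero almost surely, with no assumption besides compactness. No power rate holds uniformly over all problems (Theorem 3.2).
- If $L\ge3$, there is a problem whose error stays above a fixed constant for all small mixings and all closed cones contained in $C_0$ (Theorem 3.3).
- If $\mathcal Y$ is semialgebraic, the error tends to zero almost surely for every $L$ (Theorem 3.4).

The counterexamples use lines through three parallel slices whose sums are few and whose differences are many. This viewpoint comes from work on the Kakeya problem [Bourgain, 1999], [Katz and Tao, 1999]. The sets with complementary blocks of digits are a classical device, see [Falconer, 2003, Chapter 7].

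Section 2 fixes the model and provides the tools and constructions. Section 3 proves the four theorems, and Section 4 discusses their scope.

## 2 Materials and Methods

### 2.1 Terms and Definitions

Let $n=U+L$ and write $y=(y_u,y_l)\in\mathbb R^U\times\mathbb R^L$. Inequalities between vectors, strict or not, hold in every component. The vector of ones is $\mathbf 1$, the largest absolute entry of a vector or matrix is $\|\cdot\|$, and $|E|$ is the Lebesgue measure of $E$.

Throughout, $\mathcal Y\subset\mathbb R^n$ is non-empty and compact, and it is scaled to have diameter at most $1$. We call the problem *convex* if $\mathcal Y+\mathbb R^n_{\ge0}$ is convex. This holds when $X$ and all objectives are convex.

**Definition 2.1.** [Schubert and Teichert, 2023] *The single level reduction cone and, for $\epsilon>0$, the approximation cone are*

$$\begin{aligned}C_0&=\{(u,l): l\ge0,\ l\ne0\}\cup\{(u,0):u\ge0\},\\ C_\epsilon&=\Big\{(u,l): l\ge\epsilon\sum_{i=1}^U\max\{0,-u_i\}\,\mathbf 1\Big\}.\end{aligned}\tag{2}$$

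Here $C_\epsilon$ is their cone $C_{B(\mathcal E)}$ with all entries of $\mathcal E$ equal to $\epsilon$. Any matrix with entries in $(0,\epsilon]$ gives a cone between $C_\epsilon$ and $C_0$, so our upper bounds apply to it too. Directly from (2),

$$v\cdot u+w\cdot l>0\ \text{ on }C_\epsilon\setminus\{0\}\qquad\text{if } w>0\text{ and }0<v<\epsilon\,(w\cdot\mathbf 1)\,\mathbf 1. \tag{3}$$

We now let the lower level objectives be $My$ for a matrix $M\in\mathbb R^{L\times n}$. The original problem has $M_0=(0\ \ I)$.

**Definition 2.2.** *For a cone $C\subseteq C_0$, the front $P_C(M)$ consists of all $y\in\mathcal Y$ for which no $z\in\mathcal Y$ satisfies $(y_u-z_u,\,My-Mz)\in C\setminus\{0\}$. For $C=C_\epsilon$ with $\epsilon\ge0$ we write $P_\epsilon(M)$. The error is*

$$\operatorname{err}_\epsilon(M)=\sup_{y\in P_\epsilon(M)}\operatorname{dist}(y,P_0(M)).$$

Since $P_0(M)\subseteq P_\epsilon(M)$, this is the Hausdorff distance of the two fronts. The cones are nested, so the error does not increase as $\epsilon$ decreases.

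**Definition 2.3.** *A random mixing of size $\sigma\in(0,1/n]$ is $M=M_0+R$, where the entries of $R$ are independent and uniform on $[0,\sigma]$.*

The entries are non-negative so that convex objectives remain convex. We prove upper bounds on probabilities by enclosing the event in a Borel set, and lower bounds by exhibiting a Borel subset. Measurability of the error therefore plays no role.

**Definition 2.4.** *The section of $y\in\mathcal Y$, its radius and the depth of $y$ are*

$$S_M(y)=\{z\in\mathcal Y:Mz\le My\},\quad r_M(y)=\max_{z\in S_M(y)}\|y-z\|,\quad t_M(y)=\max_{z\in\mathcal Y}\min_j\,(My-Mz)_j.$$

*The points that are weakly efficient in the lower level form the set $W(M)=\{y\in\mathcal Y:t_M(y)=0\}$.*

The next lemma is elementary, and we prove it in the appendix.

**Lemma 1.** *For every $M$ the following hold.*

*(i) Every section $S_M(y)$ contains a point of $P_0(M)$.*

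*(ii) If $y\in P_\epsilon(M)$, then $t_M(y)\le\epsilon U\,r_M(y)$.*

*(iii) If $W(M)\subseteq\operatorname{cl}P_0(M)$, then $\operatorname{err}_\epsilon(M)\to0$ as $\epsilon\to0$.*

### 2.2 Theoretical properties of the mixed problem

We first show that some perturbation is needed.

**Example 2.1.** Let $U=2$ and $L=1$. Let $\mathcal Y$ be the convex hull of $(1,0,0)$ and the points $y^s=(1-s,1,s^2)$, $0\le s\le1$. Then $P_0(M_0)=\{(1,0,0)\}$. The functional $2s\,u_1+\frac12s^2u_2+l$ has the value $2s$ at $(1,0,0)$ and the value $2s-\frac12s^2+(s-s')^2$ at $y^{s'}$. So $y^s$ minimizes it, and by (3) $y^s\in P_\epsilon(M_0)$ for small $s>0$. Hence $\operatorname{err}_\epsilon(M_0)=1$ for every $\epsilon>0$.

For $L=1$ the additional hypothesis of [Schubert and Teichert, 2023, Theorem 2.2] is void. The fronts in the example do intersect in $P_0(M_0)$, but the convergence in that theorem cannot be understood in the Hausdorff distance.

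For convex problems, points of small depth are unlikely to have large sections.

**Lemma 2.** *Let the problem be convex, or let $L=1$. For a random mixing of size $\sigma$ and all $\eta,\delta>0$,*

$$\Pr\big(\exists y\in\mathcal Y:\ t_M(y)\le\eta,\ r_M(y)\ge\delta\big)\le K_L\,n\,\sigma^{-L}\,\eta\,\delta^{-L-1},$$

*where $K_L$ depends only on $L$.*

*Proof.* We may assume $\mathcal Y\subseteq[0,1]^n$ and $\eta,\delta\le1$. Since $M\ge0$, either hypothesis implies:

$$\text{for each }x\in\operatorname{conv}\mathcal Y\text{ there is a }z\in\mathcal Y\text{ with }Mz\le Mx. \tag{4}$$

Fix an index $i$ and all columns of $R$ except the $i$-th, which we call $a$. Then $Mx=\tilde Mx+x_ia$ with a fixed $\tilde M\ge0$. Let $E$ be the compact set of $a\in[0,\sigma]^L$ for which there are $y\in\mathcal Y$ and $z\in S_M(y)$ with $t_M(y)\le\eta$ and $|y_i-z_i|\ge\delta$. By Fubini's theorem and a union bound over $i$, it suffices to show $|E|\le K_L\eta\delta^{-L-1}$.

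Consider the closed convex set

$$G=\{(x_i,v):x\in\operatorname{conv}\mathcal Y,\ v\ge\tilde Mx\}\subseteq[0,1]\times\mathbb R^L_{\ge0}.$$

The function $\tau(q)=\max\{t:q-t(0,\mathbf 1)\in G\}$ is concave and non-negative on $G$. Put

$$\Lambda=\{q\in G\cap([0,1]\times[0,6]^L):\tau(q)\le4\eta\}.$$

Each line with direction $(0,\mathbf 1)$ meets $\Lambda$ in a parameter interval of length at most $4\eta$. Parametrizing these lines by the $L$ facets through which they enter the box gives $|\Lambda|\le4L6^{L-1}\eta$.

For $q\in G$ let $V(q)=(G-q)\cap(q-G)$, so that $q+V(q)$ is the Macbeath region of $q$. For $a\in E$ choose $y,z$ as above, let $h=(y_i+z_i)/2$, and put

$$m_a=(h,\ My-ha+\eta\mathbf 1).$$

The points $(y_i,My-y_ia)$ and $(z_i,My-z_ia)$ lie in $G$. Hence $m_a\in G$, and $V(m_a)$ contains $\{0\}\times[-\eta,\eta]^L$ and all vectors $s(1,-a)$ with $|s|\le\delta/2$. In particular, the volumes $|V(m_a)|$ are bounded away from zero.

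If $m_a-t(0,\mathbf 1)\in G$, then some $x\in\operatorname{conv}\mathcal Y$ satisfies $Mx\le My-(t-\eta)\mathbf 1$. By (4), $t-\eta\le t_M(y)\le\eta$. Thus $\tau(m_a)\le2\eta$. Also $m_a\in[0,1]\times[0,3]^L$, since $n\sigma\le1$. For $v\in V(m_a)$, the point $m_a$ is the midpoint of $m_a\pm v\in G$. As $\tau$ and the coordinates are concave and non-negative on $G$, it follows that $m_a+V(m_a)\subseteq\Lambda$.

Next, suppose that $m+\frac12V(m)$ and $m'+\frac12V(m')$ share a point $q$. Convexity and symmetry of $V(m)$ give $\frac12V(m)\subseteq V(q)$. Writing $q=m'+\frac12v'$, we have $m'=\frac23q+\frac13(m'-v')$ with $m'-v'\in G$. This gives $\frac23V(q)\subseteq V(m')$. Therefore $V(m)\subseteq3V(m')$.

Choose a maximal family $a^1,\dots,a^k\in E$ for which the sets $m_{a^j}+\frac12V(m_{a^j})$ are disjoint. It is finite by the lower bound on the volumes. Every $V(m_a)$ lies in some $3V(m_{a^j})$, so

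$$\frac{(\delta/2)^{L+1}}{L+1}\,|E|=\big|\{s(1,-a):0\le s\le\tfrac\delta2,\ a\in E\}\big|\le\sum_{j=1}^k|3V(m_{a^j})|\le6^{L+1}|\Lambda|.\qquad\square$$

Without convexity we argue by differentiation. Call a pair $(M,c)$ with $c\in\mathbb R^L$ *free* if no $z\in\mathcal Y$ satisfies $Mz<c$. Its *contact points* are the $z\in\mathcal Y$ with $Mz\le c$. For $y\in W(M)$, the pair $(M,My)$ is free and its contact points form $S_M(y)$. Given $M$ and $e\in\mathbb R^n$, we write $M_a=M+ae^T$ for $a\in\mathbb R^L$.

**Lemma 3.** *Let $a(\cdot)$ and $c(\cdot)$ map a neighborhood of $p^0\in\mathbb R^L$ into $\mathbb R^L$. Assume that both are differentiable at $p^0$, that $a'(p^0)$ is invertible, and that $(M_{a(p)},c(p))$ is free for all $p$ in a set of density one at $p^0$. If $z\in\mathcal Y$ and $M_{a(p^0)}z\le c(p^0)$, then $e\cdot z$ is an eigenvalue of $c'(p^0)\,a'(p^0)^{-1}$.*

*Proof.* The map $f(p)=c(p)-M_{a(p)}z$ satisfies $f(p^0)\ge0$ and $f'(p^0)=c'(p^0)-(e\cdot z)a'(p^0)$. If $e\cdot z$ is not an eigenvalue, there is a $g$ with $f'(p^0)g=\mathbf 1$. Then $f(p^0+t\tilde g)>0$ for all $\tilde g$ near $g$ and all small $t>0$. These parameters have positive density at $p^0$, and none gives a free pair. This is a contradiction. $\square$

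For $L=2$, the pairs with two separated contact points form a two-dimensional family, so Lemma 3 applies to them.

**Lemma 4.** *Let $L=2$. For Lebesgue almost every $M$, every free pair $(M,c)$ has at most two contact points.*

*Proof.* Given three contact points, there are $e\in\mathbb Q^n$ and disjoint compact intervals $I_1<I_2<I_3$ with rational endpoints such that each set $Y_i=\{z\in\mathcal Y:e\cdot z\in I_i\}$ contains one of them. There are countably many such choices, so we fix one. Call $(M,c)$ *exceptional* if it is free and has a contact point in each $Y_i$. This is a closed condition, so the matrices that occur form a $\sigma$-compact set. By Fubini's theorem it suffices to fix $M$ and show that the $a\in\mathbb R^2$ for which some $(M_a,c)$ is exceptional form a null set.

The functions

$$\rho_i(a,c)=\min_{z\in Y_i}\max_j\,(M_az-c)_j$$

are Lipschitz and vanish at exceptional pairs. Write $a=(p_1,0)+\beta\mathbf 1$ and $c=(p_2,0)+\gamma\mathbf 1$. Increasing $\gamma$ lowers each $\rho_i$ by the same amount. The difference $\rho_3-\rho_1$ is thus independent of $\gamma$, and it increases in $\beta$ at a rate of at least $\min I_3-\max I_1>0$. Hence the equations $\rho_1=\rho_3=0$ determine first $\beta$ and then $\gamma$ as Lipschitz functions of $p\in\mathbb R^2$. This defines Lipschitz maps $a(p)$ and $c(p)$ whose values include all exceptional pairs.

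Let $Z$ be the closed set of $p$ that give exceptional pairs. We use the Lebesgue density theorem, Rademacher's theorem and the area formula [Evans and Gariepy, 1992]. Almost every $p\in Z$ is a density point of $Z$ at which both maps are differentiable. There $a'(p)$ is singular, since otherwise Lemma 3 would give a $2\times2$ matrix three distinct eigenvalues. Hence $|a(Z)|\le\int_Z|\det a'(p)|\,dp=0$. $\square$

### 2.3 Constructing problems with a large error

Our examples have $U=1$. Appending constant upper level objectives extends them to any $U$. Write $M=(A\ \ N)$ with $A\in\mathbb R^L$, and put $a=N^{-1}A$ for $M$ near $M_0$. Then

$$M(u,l)=N(l+ua).$$

Let $0<s\le\min\{\sigma,1/(2L)\}$ and $Q_s=[s/3,2s/3]^L$. For a random mixing and every Borel set $E\subseteq Q_s$,

$$\Pr(\|M-M_0\|\le s,\ a\in E)\ge(s/\sigma)^{L^2}\,2^{-L}\,|E|. \tag{5}$$

Indeed, if $N-I$ has entries in $[0,s]$, then $NE\subseteq[0,s]^L$ and $|\det N|\ge2^{-L}$.

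The open convex cone $\Gamma'=\{z\in\mathbb R^L:z_i<2z_j\text{ for all }i,j\}$ contains $\mathbf 1$ and consists of positive vectors. Stretching $\mathbf 1^\perp$ and then scaling, we obtain an invertible linear map $T$ with

$$\Gamma:=T\Gamma'\supseteq\mathbb R^L_{\ge0}\setminus\{0\},\qquad T[-1,1]^L\subseteq[-\tfrac1{10},\tfrac1{10}]^L.$$

The compact set $\{x\ge0:\|x\|=1\}$ lies in the open cone $\Gamma$. So there are $s_0,\kappa>0$, depending only on $L$, with the following property. If $\|M-M_0\|\le s_0$, then $N$ is invertible, $N\mathbf 1>0$, $\|a\|\le\frac15$, and

$$Ng\ge0,\quad g\ne0,\quad\|b\|\le\kappa\|Ng\|\quad\Longrightarrow\quad g-b\in\Gamma. \tag{6}$$

We call a set an *antichain* if no difference of two of its points lies in $\Gamma$. The next lemma places an antichain between two layers. Its points never solve the hierarchical problem, but they can come arbitrarily close to being non-dominated.

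**Lemma 5.** *Let $X_0,X_1\subseteq[-\frac15,\frac15]^L$ be non-empty and compact, let $0<\theta\le\frac12$, and assume that $X_\theta=(1-\theta)X_0+\theta X_1$ is an antichain. With $Q=[-\frac12,\frac12]^L$, define the compact set*

$$\mathcal Y=\Big(\{0\}\times\big(Q\setminus(X_0-\Gamma)\big)\Big)\cup\Big(\{\theta\}\times X_\theta\Big)\cup\Big(\{1\}\times\big(Q\setminus(X_1-\Gamma)\big)\Big).$$

*Let $\|M-M_0\|\le s_0$.*

*(i) Every $y\in\mathcal Y$ with $y_u=\theta$ has distance at least $\theta$ from $P_0(M)$.*

*(ii) Let $b>0$ and $a+b\in X_0-X_1$. Then there is a $y\in\mathcal Y$ with $y_u=\theta$ such that each $z\in S_M(y)\setminus\{y\}$ satisfies $z_u=1$ and $\|My-Mz\|\le\|b\|/\kappa$.*

*Proof.* For (i), it suffices to show that every point $(\theta,x)$ with $x\in X_\theta$ is dominated. The points $x_0=x+\theta a$ and $x_1=x-(1-\theta)a$ are interior to $Q$. They satisfy

$$x=(1-\theta)x_0+\theta x_1,\qquad M(0,x_0)=M(\theta,x)=M(1,x_1).$$

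If $x_0\notin X_0-\Gamma$, then $(0,x_0)$ lies in $\mathcal Y$ and dominates $(\theta,x)$ through the upper level.

Otherwise $x_0\in X_0-\gamma$ for some $\gamma\in\Gamma$. Take $t>0$ so small that $(1-\theta)\gamma-\theta t\mathbf 1\in\Gamma$ and $x_1-t\mathbf 1\in Q$. If $x_1-t\mathbf 1$ belonged to $X_1-\Gamma$, we would get $x\in X_\theta-\Gamma$, which is impossible in an antichain. So $(1,x_1-t\mathbf 1)$ lies in $\mathcal Y$, and it dominates $(\theta,x)$ through the lower level.

For (ii), choose new points $x_0\in X_0$ and $x_1\in X_1$ with $a+b=x_0-x_1$. Put $x_u=(1-u)x_0+ux_1$ and $y=(\theta,x_\theta)$. Let $z=(u,l)\in S_M(y)$ and $g=x_\theta-l+(\theta-u)a$. Then $Ng=My-Mz\ge0$, so $g\in\Gamma\cup\{0\}$ by (6). In each of the three layers,

$$g+(\theta-u)b=x_u-l\notin\Gamma.$$

Since $b\in\Gamma$, this excludes $u=0$. For $u=\theta$ it gives $g=0$ and $z=y$. For $u=1$, (6) gives $\kappa\|Ng\|\le\|b\|$. $\square$

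We need $X_\theta$ to be an antichain while $X_0-X_1$ is large. For a set $J$ of positive integers, define the compact symmetric set

$$D(J)=\Big\{\sum_{k\in J}d_k2^{-k}:d_k\in\{-1,0,1\}\Big\}.$$

**Lemma 6.** *Assume that each block of five consecutive integers is disjoint from at least one of the sets $J_1,\dots,J_L$. Let $m\ge1$ be an integer and $\|a^*\|\le\frac1{10}$. Then*

$$X_1=T\prod_{j=1}^LD(J_j),\qquad X_0=a^*+2^{-m}X_1,\qquad\theta=\frac1{2^m+1}$$

*satisfy the assumptions of Lemma 5, and*

$$X_0-X_1\supseteq a^*+T\prod_{j=1}^LD\big(J_j\cup(J_j+m)\big). \tag{7}$$

*Proof.* The size conditions follow from the choice of $T$. Symmetry and $2^{-m}D(J)=D(J+m)$ give (7).

We have $X_\theta=(1-\theta)a^*+\theta(X_1+X_1)$. If this is not an antichain, there is a $z\in\Gamma'$ with $z_j=\sum_{k\in J_j}d_{jk}2^{-k}$ and integers $|d_{jk}|\le4$. Choose $p\in\mathbb Z$ with $2^{-p-2}<\max_jz_j\le2^{-p-1}$. Then all $z_j$ lie in $(2^{-p-3},2^{-p-1}]$.

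Some $J_j$ misses $\{p+1,\dots,p+5\}$. For this $j$, the terms with $k\le p$ sum to a multiple of $2^{-p}$, and the remaining terms sum to at most $2^{-p-3}$ in absolute value. No such number lies in $(2^{-p-3},2^{-p-1}]$. $\square$

## 3 Results

### 3.1 Convex case

**Theorem 3.1.** *Let $M$ be a random mixing of size $\sigma$.*

*(i) Let the problem be convex, or let $L=1$. Then for all $\epsilon,\delta>0$,*

$$\Pr\big(\operatorname{err}_\epsilon(M)>\delta\big)\le4K_L\,nU\,\frac{\epsilon}{(\sigma\delta)^L}.$$

*Almost surely, $\operatorname{err}_\epsilon(M)=O\big((\epsilon\log^2(1/\epsilon))^{1/L}\big)$ as $\epsilon\to0$.*

*(ii) There is a $c=c(L,\sigma)>0$ such that, whenever $0<\delta\le c$ and $0<\epsilon\le c\,\delta^L$, some polytope $\mathcal Y$ satisfies*

$$\Pr\big(\operatorname{err}_\epsilon(M)\ge\delta\big)\ge c\,\epsilon/\delta^L.$$

*Proof.* (i) Suppose that the error exceeds $\delta$. By Lemma 1(i), there are $y\in P_\epsilon(M)$ and an integer $k\ge0$ with $2^k\delta<r_M(y)\le2^{k+1}\delta$. By Lemma 1(ii), $t_M(y)\le2^{k+1}\epsilon U\delta$. Lemma 2 bounds the probability of this event by $2K_LnU\epsilon(\sigma\delta)^{-L}2^{-kL}$. Summing over $k$ gives the first claim.

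The second claim follows from the Borel–Cantelli lemma with $\epsilon_k=2^{-k}$ and $\delta_k=(k^2\epsilon_k)^{1/L}$, together with monotonicity of the error.

(ii) Let $U=1$ and $h=2\delta$. The convex function $\psi(x)=\max_{p\in h\mathbb Z}(px-p^2/2)$ satisfies $0\le\psi(x)\le x^2/2$. For $p\in h\mathbb Z$ it has slope $p$ on $[p-\delta,p+\delta]$. Define the polytope

$$\mathcal Y=\Big\{(u,l)\in[0,1]^{1+L}:\ 2L\,l_L\ge1+\psi(\tfrac12-u)+\sum_{j<L}\psi(1-l_j)\Big\}.$$

Let $\mathcal I$ be the set of $k\in\mathbb Z^{L-1}$ with $hk\in[\frac14,\frac34]^{L-1}$, and put $\nu_k=(hk,2L)\in\mathbb R^L$. For $L=1$, $\mathcal I$ has one element. Fix $s=s(L,\sigma)$ as in (5), so small that $\|M-M_0\|\le s$ and $a\in Q_s$ imply

$$w_k:=(N^T)^{-1}\nu_k>0,\qquad w_k\cdot\mathbf 1\ge1,\qquad a\cdot\nu_k\le\tfrac18\qquad(k\in\mathcal I).$$

From now on $\delta$ and $\epsilon/\delta^L$ are sufficiently small in terms of $L$ and $s$. Let

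$$E_k=\{a\in Q_s:\ 0<p-a\cdot\nu_k<\epsilon\text{ for some }p\in h\mathbb Z\}.$$

Assume $\|M-M_0\|\le s$ and $a\in E_k$, and put $v=p-a\cdot\nu_k$. Then $0<p\le\frac14$. Let $y$ be the point with $u=\frac12-p$ and $l_j=1-hk_j$ for $j<L$ at which the defining inequality is tight. In the open ball of radius $\delta$ around $y$, the polytope coincides with a half-space with inner normal $(p,\nu_k)$. Hence $y$ minimizes

$$pu+\nu_k\cdot l=vu+w_k\cdot M(u,l)$$

over $\mathcal Y$, and $y\in P_\epsilon(M)$ by (3).

From any point of $\mathcal Y$ in this ball, a short step in direction $(1,-a)$ leaves the lower level values unchanged. It leads into the interior of $\mathcal Y$, because $v>0$. From there all lower level values can be decreased. So the ball misses $P_0(M)$, and $\operatorname{err}_\epsilon(M)\ge\delta$.

It remains to estimate $|\bigcup_kE_k|$. For $a\in Q_s$, membership in $E_k$ means

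$$\sum_{j<L}k_ja_j+2La_L/h\in\mathbb Z+(-\epsilon/h,0).$$

Integrating over $a_L$ gives $|E_k|\ge c_1\epsilon/h$ with $c_1=c_1(L,s)>0$. If $a\in E_k\cap E_{k'}$ with $k\ne k'$, then $\sum_{j<L}(k_j-k_j')a_j$ is within $\epsilon/h$ of an integer. This confines $(a_1,\dots,a_{L-1})$ to a set of measure at most $2\epsilon/h$. For each such choice, $a_L$ is confined to a set of measure at most $2\epsilon/h$. Thus $|E_k\cap E_{k'}|\le4(\epsilon/h)^2$.

The set $\mathcal I$ has between $(4h)^{1-L}$ and $h^{1-L}$ elements. Bonferroni's inequality yields

$$\Big|\bigcup_kE_k\Big|\ge4^{1-L}c_1\,\epsilon h^{-L}-2(\epsilon h^{-L})^2.$$

For small $\epsilon h^{-L}$ the first term dominates, and (5) completes the proof. $\square$

### 3.2 Non-convex case with two lower level objectives

**Theorem 3.2.** *Let $L=2$.*

*(i) For every compact $\mathcal Y$ and Lebesgue almost every $M$, we have $W(M)\subseteq\operatorname{cl}P_0(M)$ and hence $\operatorname{err}_\epsilon(M)\to0$.*

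*(ii) For a random mixing of size $\sigma$ there is a $c>0$ such that, for every large integer $m$ and $\epsilon=2^{-m^2}$, some compact $\mathcal Y$ satisfies*

$$\Pr\big(\operatorname{err}_\epsilon(M)\ge2^{-m-1}\big)\ge c\,2^{-10m}.$$

*In particular, no bound $\Pr(\operatorname{err}_\epsilon(M)\ge\delta)\le K\epsilon^\alpha\delta^{-\beta}$ with fixed $K,\alpha,\beta>0$ holds for all problems.*

*Proof.* (i) Let $B,B'$ be disjoint closed boxes with rational vertices that both meet $\mathcal Y$. Define the continuous function

$$\Delta_{B,B'}(M)=\max_{x\in\mathcal Y\cap B}\ \min_{z\in\mathcal Y\cap B'}\ \max_j\,(Mz-Mx)_j.$$

Choose $e$ with $e\cdot(z-x)\ge1$ for all $x\in B$ and $z\in B'$. Then $\Delta_{B,B'}(M+t\mathbf 1e^T)$ is strictly increasing in $t$, so the zero set of $\Delta_{B,B'}$ is null. Fix an $M$ outside these countably many null sets and the null set of Lemma 4.

Let $y\in W(M)$ and $\delta>0$. If $S_M(y)=\{y\}$, then $y\in P_0(M)$ by Lemma 1(i). Otherwise $S_M(y)=\{y,y'\}$ by Lemma 4. Choose a rational box $B'$ with $y'\in\operatorname{int}B'$ and $y\notin B'$. By compactness, all $x\in\mathcal Y$ sufficiently close to $y$ satisfy

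$$S_M(x)\subseteq\operatorname{int}B'\cup\{z:\|z-y\|<\delta\}. \tag{8}$$

Choose a rational box $B\ni y$, disjoint from $B'$, such that (8) holds on $\mathcal Y\cap B$.

Since $y\in W(M)$, we have $\Delta_{B,B'}(M)\ge0$. By the choice of $M$, the inequality is strict. So some $x\in\mathcal Y\cap B$ has $S_M(x)\cap B'=\emptyset$. By (8) and Lemma 1(i), $P_0(M)$ contains a point within distance $\delta$ of $y$. Lemma 1(iii) now gives convergence.

(ii) Let $s=\min\{\sigma,s_0,\frac15\}$. Apply Lemma 6 with $a^*=\frac s2\mathbf 1$ and

$$J_j=\{k\ge1:(k-jm)\bmod 2m\in\{0,\dots,m-5\}\},\qquad j=1,2.$$

An element of $J_1$ and an element of $J_2$ differ by at least $5$, so the assumption holds. Let $\mathcal Y$ be the set of Lemma 5.

The set $J_j\cup(J_j+m)$ contains every $k>m$ with $k\bmod m\le m-5$. At least $m^2-5m$ of these lie in $(m,m^2]$. Using the digits $0$ and $1$ at these positions in (7), we find at least $2^{2m^2-10m}$ points $x\in X_0-X_1$. They lie within $2^{-m}$ of $a^*$, and their mutual distances are at least $c_1\epsilon$, where $c_1>0$ depends only on $T$.

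Let $c_2=\min\{c_1,\kappa/2\}$. The squares $x-(0,c_2\epsilon)^2$ are disjoint, lie in $Q_s$ for large $m$, and have total area at least $c_2^2\,2^{-10m}$. Suppose $\|M-M_0\|\le s$ and that $a$ lies in one of them. Lemma 5(ii), with $b=x-a$, gives a point $y$ with $y_u=\theta$ such that every other $z\in S_M(y)$ satisfies

$$z_u=1,\qquad\|My-Mz\|<\epsilon/2\le\epsilon(1-\theta).$$

By (2), $y\in P_\epsilon(M)$. By Lemma 5(i), the error is at least $\theta\ge2^{-m-1}$. The probability bound follows from (5). $\square$

### 3.3 Non-convex case with three or more lower level objectives

With two coordinates, the construction had to leave out four digits in every $m$, so $X_0-X_1$ was thin. With three coordinates, no digit has to be left out of the tail.

**Theorem 3.3.** *Let $L\ge3$. There are a compact set $\mathcal Y$ and a neighborhood of $M_0$ with the following property. For every $M$ in this neighborhood and every closed cone $C\subseteq C_0$, the front $P_C(M)$ contains a point at distance at least $1/4097$ from $P_0(M)$.*

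*Proof.* Apply Lemma 6 with $m=12$, $a^*=0$ and

$$J_j=\{k\ge1:(k-8j)\bmod24\in\{12,\dots,23\}\}.$$

Every block of five consecutive integers lies in $\{8i,\dots,8i+11\}$ for some $i\in\mathbb Z$. It therefore misses $J_j$ for the $j\in\{1,2,3\}$ with $j\equiv i\pmod3$. So the assumption holds. Let $\mathcal Y$ be the set of Lemma 5, where now $\theta=1/4097$.

Each $J_j\cup(J_j+12)$ contains all $k\ge13$. By (7),

$$X_0-X_1\supseteq T[-2^{-12},2^{-12}]^L.$$

Hence, for all $M$ sufficiently close to $M_0$, the vector $a$ is interior to $X_0-X_1$.

Fix such an $M$ and a closed cone $C\subseteq C_0$. Since $(\theta-1,0)\notin C_0$, there is an $\eta>0$ such that $(\theta-1,l)\notin C$ whenever $\|l\|\le\eta$. Choose $b>0$ with $\|b\|\le\kappa\eta$ and $a+b\in X_0-X_1$, and let $y$ be given by Lemma 5(ii). A point $z$ dominating $y$ with respect to $C$ would lie in $S_M(y)\setminus\{y\}$. Then $y_u-z_u=\theta-1$ and $\|My-Mz\|\le\eta$, contrary to the choice of $\eta$. So $y\in P_C(M)$, and Lemma 5(i) gives the distance. $\square$

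The cone $C$ may depend on both $\mathcal Y$ and $M$, and it need not be convex. The last theorem shows that no such example can be described by finitely many polynomial inequalities.

**Theorem 3.4.** *Let $\mathcal Y$ be compact and semialgebraic, and let $L$ be arbitrary. For Lebesgue almost every $M$, we have $W(M)\subseteq\operatorname{cl}P_0(M)$ and hence $\operatorname{err}_\epsilon(M)\to0$.*

*Proof.* We use standard facts from [van den Dries, 1998]. Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic set of positive measure has an interior point. A semialgebraic family of non-empty sets has a semialgebraic selection, and a semialgebraic map on an open set is $C^1$ on a dense open subset.

If the inclusion fails on a set of positive measure, these facts give a $C^1$ map $y(\cdot)$ on a non-empty open set of matrices with

$$y(M)\in W(M)\setminus\operatorname{cl}P_0(M).$$

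Fix $M$ in this set and write $y=y(M)$. For any $e\in\mathbb R^n$, let $c(a)=M_a\,y(M_a)$. The pairs $(M_a,c(a))$ are free for all small $a$. By Lemma 3, $e\cdot z$ takes at most $L$ values on $S_M(y)$. Applying this to the coordinate vectors shows that $S_M(y)$ is finite.

Now fix $e$ such that $z\mapsto e\cdot z$ is injective on $S_M(y)$, and let $H=c'(0)$. Choose a real polynomial $q$ with $q(e\cdot y)=0$ and $q(e\cdot z)=-1$ for all $z\in S_M(y)\setminus\{y\}$. Put $h=q(H)\mathbf 1$. Factoring $q$ and $q+1$ gives vectors $g$ and $g_z$ with

$$h=Hg-(e\cdot y)g,\qquad h+\mathbf 1=Hg_z-(e\cdot z)g_z\quad(z\in S_M(y)\setminus\{y\}).$$

For small $t>0$, the points $y^t=y(M_{tg})$ satisfy

$$My^t=c(tg)-t(e\cdot y^t)g=c(0)+th+o(t).$$

By Lemma 1(i) there are points $z^t\in P_0(M)\cap S_M(y^t)$. Along some sequence $t\to0$ they converge to a point $z\in S_M(y)$. Since $y\notin\operatorname{cl}P_0(M)$, we have $z\ne y$. Along this sequence,

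$$M_{tg_z}z^t\le c(0)+t\big(h+(e\cdot z)g_z\big)+o(t)=c(tg_z)-t\mathbf 1+o(t).$$

So $(M_{tg_z},c(tg_z))$ is not free for small $t$, a contradiction. Lemma 1(iii) gives convergence. $\square$

## 4 Discussion

We asked whether the approximation cone fails only by accident, and the answer depends on the lower level. For convex problems with compact outcome set, $\epsilon$ of order $(\sigma\delta)^L/(nU)$ gives accuracy $\delta$ with any fixed probability below one. The number of LET objectives affects the constant and leaves the exponent unchanged.

The results also address the question of [Schubert and Teichert, 2023] on non-convex problems, in the almost sure sense. Their cone needs no modification for two dose objectives, the number used in both of their clinical cases. The same holds for any number of continuous semialgebraic objectives on a compact semialgebraic feasible set, which includes continuous piecewise polynomial dose-volume penalties. For general compact problems with three lower level objectives, neither a small mixing nor another closed subcone of $C_0$ restores convergence.

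Our positive results concern the front of the mixed problem. For $y\in P_0(M)$, no outcome improves all original lower level objectives by more than $n\sigma$, since $\|R(y-z)\|\le n\sigma$. We do not claim that $P_0(M)$ is close to $P_0(M_0)$ in the Hausdorff distance.

Three quantitative questions remain open: the best dependence on $\sigma$ in Theorem 3.1, the worst-case speed of convergence in Theorem 3.2, and the rate in Theorem 3.4.

## 5 Appendix

### 5.1 Proof of Lemma 1

*Proof.* (i) Minimize $\mathbf 1\cdot Mz$ over the compact set $S_M(y)$, and then minimize $\mathbf 1\cdot z_u$ among the minimizers. A point dominating the result with respect to $C_0$ would lie in $S_M(y)$. It would either lower the first sum, or keep it and lower the second. Both are impossible.

(ii) Suppose $t=t_M(y)>0$, and choose $z\in\mathcal Y$ with $My-Mz\ge t\mathbf 1$. Then $z\in S_M(y)$. Since $z$ does not dominate $y$ with respect to $C_\epsilon$, (2) gives

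$$t<\epsilon\sum_{i=1}^U\max\{0,(z_u-y_u)_i\}\le\epsilon U\,r_M(y).$$

(iii) Otherwise there are $\delta>0$, $\epsilon_k\to0$ and points $y^k\in P_{\epsilon_k}(M)$ at distance at least $\delta$ from $P_0(M)$. By (ii) and continuity of $t_M$, every cluster point lies in $W(M)$. A cluster point exists by compactness and has distance at least $\delta$ from $P_0(M)$. This contradicts the assumption. $\square$
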